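# Mean square error of randomly truncated stochastic algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomly truncated stochastic algorithm is a Robbins–Monro procedure which is restarted, on a larger compact set, whenever it leaves the current one. It obeys the same central limit theorem as the untruncated procedure. We ask whether the variance in this theorem gives the mean square error of the algorithm, for steps $\gamma/n$. If the root avoids the boundaries of the compact sets, all moments converge. If it lies on one of them, the limit law is unchanged, but the moments converge below the order $2\theta$ and diverge above it, where $\theta$ is the survival exponent of an Ornstein–Uhlenbeck process in the tangent cone. For the efficient gain and truncation on balls, the mean square error is then of order $n^{-1/2}$ instead of $n^{-1}$. The loss survives averaging over the root: the Bayes risk exceeds its efficient value by a surface integral, which we compute.

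**Key words:** stochastic approximation, random truncations, convergence of moments, persistence exponent, quasi-stationary distribution.

## 1 Introduction

To find the zero $x^\star$ of a function $u(x)=\mathbb E\,U(x,Z)$ from samples of $Z$, Robbins and Monro (1951) proposed the recursion
$$X_{n+1}=X_n-\gamma_{n+1}U(X_n,Z_{n+1}).\tag{1}$$
It may explode when $U$ grows quickly. Chen and Zhu (1986) stabilised it with an increasing sequence of compact sets $(K_k)_k$: an iterate leaving the current set is sent back to the starting point, and the next set comes into use. Only finitely many truncations occur (see Lelong (2008)), so they do not appear in the limit law. Chen (2002) and, under local assumptions, Lelong (2013) proved that $(X_n-x^\star)/\sqrt{\gamma_n}$ has the usual Gaussian limit. Lelong assumes that $x^\star$ lies on none of the boundaries $\partial K_k$. He regards this condition, his Hypothesis (A4), as technical and without practical consequence.

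In this paper, we ask whether the truncations are also invisible in the mean square error. Moment estimates are known for two neighbouring algorithms. Gerencsér (1992) obtained $L^r$ rates when the iterates are reset within one fixed compact set, whose interior contains the root. Borkar et al. (2021) proved convergence of the normalised covariance of (1) under global Lipschitz conditions. We know of no corresponding result for expanding truncations, and the answer turns out to be different.

The reason is the following. If $x^\star\in\partial K_j$, the algorithm must eventually leave $K_j$, but the time at which it does so has a polynomial tail. A late exit throws away all the accuracy gained so far. We compute the resulting error exactly and show that Lelong's condition is what separates two regimes for the moments. Although the boundaries have Lebesgue measure zero, roots within distance $n^{-1/2}$ of them behave in the same way up to time $n$. This is enough to change the leading term of the risk averaged over the root.

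Section 2 describes the algorithm and states Theorems 2.1, 2.2 and 2.3, according to the position of the root. Section 2.3 compares them with earlier work and gives an example. The proofs are in Section 3, and the facts we need about the limiting diffusion are in the appendix.

## 2 Moments of randomly truncated stochastic algorithms

Let $(Z_n)_n$ be independent copies of $Z$ and let $\gamma_n=\gamma/n$. Let $(K_k)_{k\ge0}$ be compact convex subsets of $\mathbb R^d$ with $K_k\subset\operatorname{int}K_{k+1}$ and $\bigcup_kK_k=\mathbb R^d$. Starting from $X_1=x_0\in\operatorname{int}K_0$ and $\sigma_1=0$, we set
$$X_{n+\frac12}=X_n-\gamma_{n+1}U(X_n,Z_{n+1}),\qquad
(X_{n+1},\sigma_{n+1})=\begin{cases}(X_{n+\frac12},\sigma_n)&\text{if }X_{n+\frac12}\in K_{\sigma_n},\\ (x_0,\sigma_n+1)&\text{otherwise.}\end{cases}\tag{2}$$
We call $\sigma_n$ the level, and we write
$$T_k=\inf\{n:\sigma_n=k\},\qquad \Delta_n=\frac{X_n-x^\star}{\sqrt{\gamma_n}}.$$

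### 2.1 Hypotheses

A prime denotes transposition. The first two hypotheses are in force throughout.

**(H1)**

- *i.* The function $u$ is locally Lipschitz, and $(x-x^\star)\cdot u(x)\ge c|x-x^\star|^2$ for some $c>0$ and all $x$.
- *ii.* It has a symmetric Jacobian matrix $A$ at $x^\star$, and $Q=\gamma A-\frac12I$ is positive definite.

**(H2)**

- *i.* For each $p\ge2$ there is $C_p$ such that $\sup_{x\in K_k}\mathbb E|U(x,Z)|^p\le C_p^{k+1}$ for all $k$.
- *ii.* The map $x\mapsto\mathbb E[U(x,Z)U(x,Z)']$ is continuous at $x^\star$, and its value $\Sigma$ there is positive definite.

The next two concern a root $x^\star\in\partial K_j$. Let $\Gamma=\bigcup_{s>0}s(\operatorname{int}K_j-x^\star)$ be the open tangent cone, and let $\varphi$ solve $\dot\varphi=-\gamma u(\varphi)$ with $\varphi_0=x_0$.

**(H3)** For some compact set $B\subset\Gamma$, we have $\mathbb P(\sigma_n=j,\ \Delta_n\in B)>0$ for infinitely many $n$.

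**(H4)** $\varphi_t\in\operatorname{int}K_{j+1}$ for all $t\ge0$.

To let the root vary, we use a location model. We take $U$ with root $0$, and denote by $\mathbb P^z$ the law of (2) run with $U(\cdot-z,Z)$. The point $x_0$ and the sets $K_k$ do not depend on the root $z$.

**(H5)**

- *i.* The sets $K_k$ are concentric balls, and (H2-i) holds for $U(\cdot-z,Z)$ locally uniformly in $z$.
- *ii.* $\gamma A=\beta I$ for some $\beta>1/2$, and $u(x)=Ax+O(|x|^2)$ near $0$.
- *iii.* $U(\cdot,Z)$ is a.s. continuous, and each $U(x,Z)$ has a positive density.

**Remark 1.**

1. Hypothesis (H2-i) does not limit the growth of $U$. If all moments of $U(x,Z)$ are locally bounded in $x$, it holds for balls whose radii $\rho_k$ increase so slowly that $\sup_{|x|\le2\rho_k}\|U(x,Z)\|_{L^{\rho_k}}=O(2^k)$. Polynomial growth allows geometric radii.
2. Hypothesis (H3) says that the algorithm can approach the root before leaving $K_j$. It holds if each $U(x,Z)$ has full support, and hence under (H5).
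3. Hypothesis (H4) is only used to identify constants. It is automatic when $u(x)$ is parallel to $x-x^\star$, in particular when $d=1$.

### 2.2 Main results

Consider the Ornstein–Uhlenbeck process
$$dY_t=-QY_t\,dt+(\gamma\Sigma)^{1/2}dB_t .\tag{3}$$
Let $G$ have its invariant law $\mathcal N(0,V)$, where $V=\gamma\int_0^\infty e^{-Qt}\Sigma e^{-Qt}dt$. This is the limit law in Lelong (2013).

**A root off the boundaries**

**Theorem 2.1.** *If $x^\star\notin\bigcup_k\partial K_k$, then $\Delta_n$ converges in law to $G$, and $\mathbb E|\Delta_n|^r\to\mathbb E|G|^r$ for every $r>0$.*

**A root on a boundary**

Let $\tau$ be the exit time of $Y$ from $\Gamma$. By Proposition A.1, the limits
$$\theta=-\lim_{t\to\infty}t^{-1}\log\mathbb P_y(\tau>t)\in(0,\infty),\qquad \zeta=\lim_{t\to\infty}\mathbb P_y(Y_t\in\cdot\mid\tau>t)$$
exist and do not depend on $y\in\Gamma$. If $\Gamma$ is a half-space whose normal is an eigenvector of $A$ with eigenvalue $\lambda$, then $\theta=\gamma\lambda-\frac12$.

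**Theorem 2.2.** *Let $x^\star\in\partial K_j$, assume* (H3), *and put $T=T_{j+1}$.*

- *i. $\Delta_n$ converges in law to $G$.*
- *ii. $\mathbb P(T>n)$ is regularly varying with index $-\theta$. The law of $\Delta_n$ given $T>n$ converges to $\zeta$.*
- *iii. If $0<r<2\theta$, then $\mathbb E|\Delta_n|^r\to\mathbb E|G|^r$.*
- *iv. If $r\ge2\theta$, then $\mathbb E|X_n-x^\star|^r\asymp\gamma_n^{r/2}+\mathbb P(T>n)$. In particular, $\mathbb E|\Delta_n|^r\to\infty$ for $r>2\theta$. Under* (H4),
$$\mathbb E|X_n-x^\star|^r\sim\gamma_n^{r/2}\,\mathbb E|G|^r+\mathbb P(T>n)\int_0^\infty\theta e^{\theta t}|\varphi_t-x^\star|^r\,dt .\tag{4}$$

**A random root**

Under (H5), we have $\theta=\beta-\frac12$ at every boundary point, and
$$\gamma\operatorname{tr}V=\frac{\beta^2}{2\beta-1}\,v^\star,\qquad v^\star=\operatorname{tr}(A^{-1}\Sigma A^{-1}).$$
The central limit theorem therefore recommends the efficient gain $\beta=1$. For $b\in\partial K_j$, let $\nu$ be the inner unit normal at $b$, let $\varphi^b$ be the flow $\varphi$ when the root is $b$, and put
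$$H(b)=\lim_{n\to\infty}n^\beta\,\mathbb E^b[\nu\cdot(X_n-b);\ \sigma_n=j].$$

**Theorem 2.3.** *Assume* (H5). *For $b\in\partial K_j$, both $H(b)$ and $\lim_n n^\theta\,\mathbb P^b(T_{j+1}>n)$ exist in $(0,\infty)$.*

*Let $\psi$ be a continuous probability density with compact support which does not vanish identically on $\bigcup_k\partial K_k$. Put $\mathcal R_n=\int\mathbb E^z|X_n-z|^2\,\psi(z)\,dz$.*

- *i. If $\beta>1$, then $n\mathcal R_n\to\gamma\operatorname{tr}V$.*
- *ii. If $\beta<1$, then $\mathcal R_n\asymp n^{-\beta}$.*
- *iii. If $\beta=1$, then $v^\star<\liminf n\mathcal R_n\le\limsup n\mathcal R_n<\infty$. If* (H4) *holds at every boundary point where $\psi>0$, then*
$$n\mathcal R_n\longrightarrow v^\star+\sum_j\int_{\partial K_j}\psi(b)H(b)\int_0^\infty e^t|\varphi^b_t-b|^2\,dt\,db,\tag{5}$$
*where $db$ is the surface measure (the counting measure if $d=1$).*

**Corollary 2.4.** *In the model* (H5), *the best choice of the gain gives*
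$$\inf_{\beta>1/2}\ \sup_z\ \limsup_{n\to\infty}\ n\,\mathbb E^z|X_n-z|^2=\frac98\,v^\star .$$

### 2.3 Discussion of the results

Our hypotheses are stronger than those of Lelong (2013) in several respects. We use independent samples, moments of all orders, convex sets and a lower bound on $u$ at infinity. The anomalies above are thus caused by the truncations, and not by heavy tails or a weak drift. Lelong's Lemma 3.1 bounds the second moment of $\Delta_n$ on an event of probability $1-\varepsilon$. Theorem 2.1 removes this restriction, and Theorem 2.2 shows that it cannot be removed on the boundaries. Our proof uses the superexponential tail of the number of truncations, an observation due to Andrieu, Moulines and Priouret (2005). We also need the moments of the truncation times.

Part ii of Theorem 2.2 has several predecessors. For a scalar linear recursion with additive noise, $T_1$ is the passage time of a weighted random walk, and its tail follows from Denisov, Sakhanenko and Wachtel (2018). The exponent $\beta-\frac12$ appears in the work of Bertoin (2022) on the elephant random walk. Exit times from cones with a Brownian limit are treated by Denisov and Wachtel (2015) and Denisov and Zhang (2023), and $H$ is the analogue of their harmonic function.

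Here the drift is nonlinear and the limit (3) need not be reversible. We compare two Lyapunov functions, in the spirit of Champagnat and Villemonais (2023). To our knowledge, the moment threshold, formulas (4) and (5), and the factor $9/8$ have no earlier counterpart.

The simplest example is the estimation of a Gaussian mean. Take $d=1$, $U(x,Z)=x-Z$ with $Z$ standard normal, $\gamma=1$, $x_0=0$ and $K_k=[-k-1,k+1]$. If the root is $1$, then $T_1$ is the first time at which the walk $S_n=1-Z_2-\dots-Z_n$ is negative. Hence $H(1)=1+\mathbb E|S_{T_1}|$, and classically $\mathbb P^1(T_1>n)\sim H(1)\sqrt{2/(\pi n)}$. For $\psi$ supported in $(-1,2)$, formulas (4) and (5) read
$$\mathbb E^1|X_n-1|^2\sim\frac{H(1)}3\sqrt{\frac2{\pi n}},\qquad n\mathcal R_n\to1+\psi(1)H(1).$$
Yet $\sqrt n(X_n-z)$ converges in law to $\mathcal N(0,1)$ for every $z$.

## 3 Proofs of Theorems 2.1, 2.2 and 2.3

We state four lemmas, deduce the theorems from them, and prove the lemmas in Section 3.2.

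### 3.1 Technical lemmas

Replacing $U$ by $\gamma U$ only rescales $\Delta_n$ and $Y$, so we take $\gamma=1$. We may assume $c<1$. We translate the root to the origin, so that $\Delta_n=\sqrt nX_n$. In the location model, the algorithm then uses $x_0-z$ and $K_k-z$, while the parameters $z$ and $b$ keep their original meaning.

Let $q$ be the smallest eigenvalue of $Q$, and let $a$ be any number in $(\frac12,\frac12+q)$. We write $\mathbb P_{m,x,k}$ for the law of (2) started at time $m$ from $x\in K_k$ at level $k$. Constants $C$ may depend on the exponents, but not on $m,n,k,x$. In the location model, they are locally uniform in $z$.

**Lemma 3.1.** *For $p\ge2$, $x\in K_k$ and $1\le m\le n$,*
$$\mathbb E_{m,x,k}[|X_n|^p;\,T_{k+1}>n]\le C^{k+1}\big((m/n)^{pa}|x|^p+n^{-p/2}\big),\tag{6}$$
$$d(0,\partial K_k)^p\ \mathbb P_{m,x,k}(n<T_{k+1}<\infty)\le C^{k+1}\big((m/n)^{pa}|x|^p+n^{-p/2}\big),\tag{7}$$
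$$\mathbb E_{m,x,k}[|X_{T_{k+1}-\frac12}|^p;\,T_{k+1}<\infty]\le|x|^p+C^{k+1}m^{-p/2}.\tag{8}$$
*Moreover, there is $k_0$ such that, for all $k\ge k_0$,*
$$\mathbb P_{m,x_0,k}(T_{k+1}<\infty)\le Cm^{-p/2}.\tag{9}$$

By Jensen's inequality, (6) extends to all $p>0$.

**Lemma 3.2.** *Let $\eta>0$; the constants below may depend on it.*

- *i. If $j=0$ or $d(0,K_{j-1})\ge\eta$, then $\mathbb E\,T_j^s\le C$ for every $s>0$.*
- *ii. Suppose that $d(0,\partial K_k)\ge\eta$ for all $k\ge l$. For $r>0$, put $g(m,n)=\mathbb E_{m,x_0,l}|X_n|^r$. Then*
$$g(m,n)\le C\big(n^{-r/2}+(m/n)^{ra}\big).\tag{10}$$
*For fixed $m$, $\Delta_n$ converges in law to $G$ under $\mathbb P_{m,x_0,l}$, and $n^{r/2}g(m,n)\to\mathbb E|G|^r$.*
- *iii. If in addition $\varphi([0,t])\subset\operatorname{int}K_l$, then $g(m,n)-|\varphi_{\log(n/m)}|^r\to0$ as $n\to\infty$, uniformly for $e^{-t}n\le m\le n$. In the location model, this also holds along roots $z_n\to b$, with the flow of the root $b$.*

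When $x_0\neq0$, part iii shows that $g(m,n)$ is bounded away from $0$ for $e^{-t}n\le m\le n$, if $t$ is small and $n$ is large. This does not require (H4).

For a level $j$, we put $T=T_{j+1}$ and define the measures
$$\mu_n(f)=n^\theta\,\mathbb E[f(\Delta_n);\ \sigma_n=j].$$

**Lemma 3.3.** *Under the hypotheses of Theorem 2.2, $\liminf n\mu_n(1)>0$. For every $\lambda\ge1$ and every continuous $f$ with polynomial growth, $\mu_{\lfloor\lambda n\rfloor}(f)/\mu_n(1)\to\zeta(f)$.*

Under (H5), let $\rho$ be the radius of $K_j$. Take $\eta<\min(1,\rho)$ so small that the shell $\mathcal S_j=\{z:d(z,\partial K_j)<\eta\}$ is at distance at least $\eta$ from the other spheres. We write its points as $z=b+\varepsilon\nu$, with $b\in\partial K_j$ and $|\varepsilon|<\eta$.

**Lemma 3.4.** *Assume* (H5), *and put $z_n=b+s\nu/\sqrt n$ for $s\in\mathbb R$.*

- *i. Uniformly on $\mathcal S_j$, we have $\mathbb P^z(n<T<\infty)\le Cn^{-\theta}\min\big(1,(\varepsilon^2n)^{-1}\big)$.*
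- *ii. The limit $H(b)$ exists, and $0<H(b)\le C$.*
- *iii. There is $s_b>0$ such that $\liminf n^\theta\,\mathbb P^{z_n}(\delta n<T\le n)>0$ whenever $|s|\le s_b$ and $0<\delta<1$.*
- *iv. If $\beta=1$ and $v=\nu'\Sigma\nu$, then for all $s$ and all $0<t_1<t_2$,*
$$\sqrt n\,\mathbb P^{z_n}(t_1n<T\le t_2n)\longrightarrow H(b)\int_{t_1}^{t_2}\frac{e^{-s^2t/(2v)}}{\sqrt{2\pi vt^3}}\,dt.\tag{11}$$

*Proof of Theorem 2.1.* Every bounded set lies in some $K_k$, so $\inf_kd(0,\partial K_k)>0$. Apply Lemma 3.2 with $l=0$ and $m=1$. ∎

*Proof of Theorem 2.2.* Lemma 3.2 applies with this $j$ and with $l=j+1$. Since $\mathbb P(T_j>n)$ decays faster than any power, Lemma 3.3 gives
$$\mathbb P(T>n)\sim\mathbb P(\sigma_n=j)=n^{-\theta}\mu_n(1)$$
and proves ii. In particular $T<\infty$ a.s., and i follows from Lemma 3.2 by conditioning on $T$.

Lemma 3.3 also gives $\mathbb E[|X_n|^r;T>n]=o(n^{-r/2})$. By the Markov property,
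$$\mathbb E|X_n|^r=\mathbb E[g(T,n);\,T\le n]+o(n^{-r/2}).$$
Fix $M$ and $\delta\in(0,1]$. The event $\{T\le M\}$ contributes $n^{-r/2}\big(\mathbb P(T\le M)\,\mathbb E|G|^r+o(1)\big)$. By (10), the event $\{M<T\le\delta n\}$ contributes at most
$$Cn^{-r/2}\,\mathbb P(T>M)+C\,\mathbb E[(T/n)^{ra};\,T\le\delta n].\tag{12}$$

If $r<2\theta$, choose $a$ with $ra<\theta$. Then $\mathbb E\,T^{ra}<\infty$, so the last term of (12) is $o(n^{-r/2})$. Taking $\delta=1$ and letting $M\to\infty$ proves iii.

If $r\ge2\theta$, then $ra>\theta$. By Karamata's theorem, the last term of (12) is at most $C\delta^{ra-\theta}\,\mathbb P(T>n)$ for large $n$. Taking $\delta=1$ gives the upper bound in iv. The lower bound comes from the events $\{T\le M\}$ and $\{e^{-t}n<T\le n\}$, with $t$ small.

Finally, the measures $\mathbb P(T/n\in\cdot)/\mathbb P(T>n)$ converge weakly on $[\delta,1]$ to $\theta x^{-\theta-1}dx$. Under (H4), Lemma 3.2-iii therefore gives
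$$\frac{\mathbb E[g(T,n);\,\delta n<T\le n]}{\mathbb P(T>n)}\longrightarrow\int_0^{\log(1/\delta)}\theta e^{\theta t}|\varphi_t|^r\,dt .$$
By (10) and Karamata's theorem, this limit is bounded independently of $\delta$. Letting $M\to\infty$ and $\delta\to0$ yields (4). ∎

*Proof of Theorem 2.3.* The first assertion follows from Lemma 3.4-ii and from Lemma 3.3 with $f(y)=(\nu\cdot y)^+$.

Choose one $\eta$ suitable for the finitely many shells which meet the support of $\psi$. Outside these shells, $\mathbb E^z|\Delta_n|^2$ converges boundedly to $\operatorname{tr}V$, by Lemma 3.2.

On a shell $\mathcal S_j$, consider first $\mathbb E^z[|\Delta_n|^2;\ T\le M\text{ or }T>n]$. For fixed $M$, it is bounded in $(z,n)$. This follows from (10) on $\{T\le M\}$. On $\{T>n\}$, it follows from (6), applied at the times $T_k$ with $k\le j$, and from Lemma 3.2-i. For $z\notin\partial K_j$, Theorem 2.1 and the Cauchy–Schwarz inequality show that its limit points are within $C\,\mathbb P^z(M<T<\infty)^{1/2}$ of $\operatorname{tr}V$.

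Write $\bar{\mathbb P}_j=\int_{\mathcal S_j}\mathbb P^z\,\psi(z)\,dz$, and take $r=2$ and $l=j+1$ in the definition of $g$. We obtain
$$n\mathcal R_n=\operatorname{tr}V+\sum_jn\,\bar{\mathbb E}_j[g(T,n);\,M<T\le n]+e_{M,n},\qquad\lim_M\limsup_n|e_{M,n}|=0.\tag{13}$$

Integrating Lemma 3.4-i gives $\bar{\mathbb P}_j(n<T<\infty)\le Cn^{-\beta}$. Choose $a$ with $2a>\beta$. By (10), for $\delta\le1$,
$$n\,\bar{\mathbb E}_j[g(T,n);\,M<T\le\delta n]\le CM^{-\beta}+C\delta^{2a-\beta}n^{1-\beta}.\tag{14}$$
Taking $\delta=1$ proves i and the upper bounds in ii and iii.

Now substitute $z=b+s\nu/\sqrt n$, so that $dz=n^{-1/2}\big(1-s/(\rho\sqrt n)\big)^{d-1}ds\,db$. If $\psi$ does not vanish identically on $\partial K_j$, then Lemmas 3.4-iii and 3.2-iii and Fatou's lemma give
$$\liminf n^\beta\,\bar{\mathbb E}_j[g(T,n);\,\sqrt n<T\le n]>0 .$$
With (13), this proves the lower bounds.

Let $\beta=1$. The integral over $s\in\mathbb R$ of the integrand in (11) equals $t^{-2}$. Lemma 3.4-i justifies dominated convergence, so under (H4),
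$$n\,\bar{\mathbb E}_j[g(T,n);\,\delta n<T\le n]\longrightarrow\int_{\partial K_j}\psi(b)H(b)\int_\delta^1|\varphi^b_{\log(1/t)}-b|^2\,\frac{dt}{t^2}\,db .$$
We let $\delta\to0$ and $M\to\infty$ in (13) and (14). A change of variable then gives (5). ∎

*Proof of Corollary 2.4.* If $\beta<3/2$, then $2\theta<2$, and the supremum is infinite by Theorem 2.2. If $\beta>3/2$, it equals $v^\star\beta^2/(2\beta-1)$ by Theorems 2.1 and 2.2. If $\beta=3/2$, it is at least this value by Theorem 2.1. The function $\beta^2/(2\beta-1)$ increases on $[1,\infty)$ and equals $9/8$ at $3/2$. ∎

### 3.2 Proofs of the lemmas

#### 3.2.1 Proof of Lemma 3.1

For $R\ge0$, let $\bar x=(1-R/|x|)^+x$ be the difference between $x$ and its projection on the ball $\bar B(0,R)$. Put $f(x)=|\bar x|^p$. Then
$$f(x+\xi)\le|\bar x+\xi|^p\le|\bar x|^p+p|\bar x|^{p-2}\,\bar x\cdot\xi+C\big(|\bar x|^{p-2}|\xi|^2+|\xi|^p\big).$$
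By (H2-i) and Young's inequality, for every $\delta>0$ and $x\in K_k$,
$$\mathbb Ef\Big(x-\frac{U(x,Z)}{n+1}\Big)\le f(x)-\frac p{n+1}|\bar x|^{p-2}\big(\bar x\cdot u(x)-\delta|\bar x|^2\big)+C_\delta^{k+1}n^{-1-p/2}.\tag{15}$$
Hypothesis (H1-i) gives $\bar x\cdot u(x)\ge c|\bar x|^2$. With $\delta=c/2$, optional stopping yields
$$\mathbb E_{m,x,k}[f(X_{T_{k+1}-\frac12});\,T_{k+1}<\infty]\le f(x)+C^{k+1}m^{-p/2}.$$
For $R=0$, this is (8). For $R=|x_0|$ and $K_{k_0}\supset\bar B(0,R+1)$, it gives (9) when $k=k_0$. A path of (1) which leaves a larger set also leaves $K_{k_0}$, so (9) holds for all $k\ge k_0$ with the same constant.

Let $v_n(p)$ be the left side of (6). We use repeatedly that a nonnegative sequence with $v_{n+1}\le(1-\frac\lambda{n+1})v_n+b_n$ and $b_n\ge0$ satisfies
$$v_n\le C(m/n)^\lambda v_m+C\sum_{i=m}^{n-1}(i/n)^\lambda b_i .$$
Since $c<1$, inequality (15) with $R=0$ and $\delta=c/2$ first gives the crude bound
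$$v_n(p)\le C^{k+1}(m/n)^{pc/2}\big(|x|^p+m^{-p/2}\big).\tag{16}$$

To improve it, take $a<a_1<\frac12+q$, and $p_1>p$ with $p_1c/2>pa$. Near the origin $x\cdot u(x)\ge a_1|x|^2$, and everywhere $x\cdot u(x)\ge0$. Thus $x\cdot u(x)\ge a_1|x|^2-C|x|^{2+p_1-p}$ on $\mathbb R^d$. Now (15) with $\delta=a_1-a$ gives
$$v_{n+1}(p)\le\Big(1-\frac{pa}{n+1}\Big)v_n(p)+\frac Cn\,v_n(p_1)+C^{k+1}n^{-1-p/2}.$$
On $K_k$ we have $c|x|\le|u(x)|\le C^{k+1}$. So (16) gives $v_n(p_1)\le C^{k+1}(m/n)^{p_1c/2}(|x|^p+m^{-p/2})$. Solving the recursion, and using $p/2<pa<p_1c/2$, we obtain (6).

If $0\notin K_k$, then (7) follows from (6) and Markov's inequality. If $0\in K_k$, apply (8) from time $n$, then (6) and Markov's inequality. ∎

#### 3.2.2 Proof of Lemma 3.2

If $d(0,\partial K_k)\ge\eta$, then (7) bounds $\mathbb P_{m,x_0,k}(n<T_{k+1}<\infty)$ by $C^{k+1}(m/n)^{p/2}$ for every $p\ge 2$. Hence, for all $s\ge0$,
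$$\mathbb E_{m,x_0,k}[T_{k+1}^s;\,T_{k+1}<\infty]\le C^{k+1}m^s.\tag{17}$$
If $0\notin K_k$, then $T_{k+1}$ is finite a.s. by (6). Iterating (17) proves i.

For ii, let $k_1=\max(l,k_0)$ and work under $\mathbb P_{m,x_0,l}$. Iterating (17) gives $\mathbb E[T_k^s;T_k<\infty]\le Cm^s$ for $l\le k\le k_1$. For $k\ge k_1$, inequality (9) and the Cauchy–Schwarz inequality replace the right side of (17) by $C^{k+1}$. Moreover $T_k\ge k-k_1+1$, so (9) with $p=2$ gives
$$\mathbb P(T_{k+1}<\infty)\le\frac C{k-k_1+1}\,\mathbb P(T_k<\infty).$$
Therefore, for $k\ge k_1$,
$$\mathbb E[T_{k+1}^s;\,T_{k+1}<\infty]\le C^{k+1}\,\mathbb P(T_k<\infty)\le\frac{C^{k+1}}{(k-k_1)!}.$$
In particular, there are a.s. finitely many truncations. Applying (6) at time $T_k$ on the event $\{\sigma_n=k\}$, we get
$$g(m,n)\le\sum_{k\ge l}C^{k+1}\,\mathbb E\big[n^{-r/2}+(T_k/n)^{ra};\,T_k<\infty\big],$$
which proves (10).

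For fixed $m$, the sequence $(\Delta_n)_n$ is thus bounded in every $L^r$. Fix $t>0$ and put $n'=\lfloor ne^{-t}\rfloor$. The probability of a truncation after $n'$ tends to $0$. For bounded continuous $f$, put $F_t(y)=\mathbb E_yf(Y_t)$. Tightness and Proposition A.2 give $\mathbb Ef(\Delta_n)-\mathbb EF_t(\Delta_{n'})\to0$. As $t\to\infty$, $F_t$ converges to $\mathbb Ef(G)$ locally uniformly. This proves the convergence in law, and the moments follow by uniform integrability.

For iii, stop the recursion (1) when it leaves $K_l$. Its martingale part after time $m$ has variance $O(1/m)$. By Doob's inequality and Gronwall's lemma, $X_i-\varphi_{\log(i/m)}$ tends to $0$ in probability, uniformly up to the earlier of $me^t$ and the stopping time. Since $\varphi([0,t])$ is a compact subset of $\operatorname{int}K_l$, the probability of a truncation before $me^t$ tends to $0$. Inequality (10) with a larger $r$ gives uniform integrability. Translating $x_0$ and $K_l$ by a vector tending to $0$ does not affect the argument. ∎

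#### 3.2.3 Proof of Lemma 3.3

Let $(P_t)_t$ be the semigroup of $Y$ killed outside $\Gamma$, and let $h$ and $\kappa$ be given by Proposition A.1. Take $p\ge2$, larger than the growth exponent of $f$, such that $\omega=p(a-\frac12)>\theta$. Put $W(y)=1+|y|^p$ and, for $y\in\sqrt mK_j$,
$$P_{m,n}f(y)=\mathbb E_{m,y/\sqrt m,j}[f(\Delta_n);\,T>n].$$

**Step 1: comparison with the diffusion.** By (6),
$$P_{m,n}W\le C\big(1+(m/n)^\omega W\big).\tag{18}$$
Let $m\to\infty$ with $n/m$ in a compact subset of $(1,\infty)$. For every continuous $F$ with polynomial growth, Proposition A.2 and the uniform integrability provided by (6) show that $P_{m,n}F-P_{\log(n/m)}F\to0$ uniformly on bounded sets. If the growth exponent of $F$ is smaller than $p$, both terms are uniformly $o(W)$ at infinity. For such $F$,
$$\sup_y\frac{|P_{m,n}F(y)-P_{\log(n/m)}F(y)|}{W(y)}\longrightarrow0.\tag{19}$$
This applies to $h$, because $\theta/q<p$.

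Fix an integer $L\ge8$ so large that $CL^{\theta-\omega}\le1/8$ in (18), and that $L^\theta P_{\log L}W\le\zeta(W)h+W/8$ by Proposition A.1. For large $m$, we then have
$$L^\theta P_{m,Lm}W\le\zeta(W)h+\tfrac14W,\qquad L^\theta P_{m,Lm}h\ge h-\epsilon_mW,\tag{20}$$
with $\epsilon_m\to0$. The first inequality follows from (18) for large $|y|$, and from local uniform convergence for the other $y$. The second follows from (19).

By Lemma 3.2-i, $\mathbb P(\sigma_m<j)$ decays faster than any power. Also $W(\Delta_n)\le Cn^{p/2}$ at level $j$. So for $|F|\le CW$ and bounded $n/m$,
$$\mu_n(F)=(n/m)^\theta\mu_m(P_{m,n}F)+O(m^{-2}).\tag{21}$$
Put $h_m=\mu_m(h)$ and $w_m=\mu_m(W)+1/m$. After enlarging $\epsilon_m$, we obtain for large $m$
$$w_{Lm}\le\zeta(W)h_m+\tfrac14w_m,\qquad h_{Lm}\ge h_m-\epsilon_mw_m.\tag{22}$$

**Step 2: the ratio $w_m/h_m$ stays bounded.** Choose $R\ge4\zeta(W)$ with $R>\sup_BW/h$. Suppose that $\epsilon_mR\le1/2$, and that a solution of (22) satisfies $w_m\le Rh_m$. Then
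$$w_{Lm}\le\tfrac12Rh_m\le Rh_{Lm},$$
so the inequality propagates.

By (H3), we can choose $m_0$ such that (20), (22) and $\epsilon_mR\le1/2$ hold for $m\ge m_0$, and the event $E=\{\sigma_{m_0}=j,\ \Delta_{m_0}\in B\}$ has positive probability. For $n\ge m_0$, define $\tilde\mu_n$ like $\mu_n$, with the expectation restricted to $E$. By (20), the pair $(\tilde h_m,\tilde w_m)=(\tilde\mu_m(h),\tilde\mu_m(W))$ solves (22). It satisfies $\tilde w_{m_0}<R\tilde h_{m_0}$.

The system (22) is linear. For $N$ large enough, the inequality $w_m+N\tilde w_m\le R(h_m+N\tilde h_m)$ holds at $m=m_0$, and therefore at every $m_i=L^im_0$. Since $\tilde h_m\le h_m$,
$$w_{m_i}\le R(1+N)\,h_{m_i}\qquad\text{for all }i.\tag{23}$$

**Step 3: conclusion.** Fix $t>0$. For large $n$, choose $m=m_i$ with $e^t\le n/m<Le^t$. By (21), (19), Proposition A.1 and (23),
$$|\mu_{\lfloor\lambda n\rfloor}(f)-\zeta(f)h_m|+|\mu_n(1)-h_m|\le\big(Ce^{-\kappa t}+o(1)\big)h_m,$$
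where $C$ does not depend on $t$. Letting $n\to\infty$ and then $t\to\infty$ gives the ratio limit. For one large $t$, the same estimate gives $\mu_n(1)\ge h_m/2\ge w_m/C\ge1/(Cn)$ for large $n$. ∎

#### 3.2.4 Proof of Lemma 3.4

We keep the notation of Section 3.2.3, with $p\ge2\theta+2$. The kernels and measures now depend on $z\in\mathcal S_j$, and (18) and (21) hold uniformly in $z$. Put $\ell(y)=(\nu\cdot y)^+$ and $\ell_n=\mu_n(\ell)$.

**Step 1: a uniform version of (20).** As $Q$ is scalar, the dynamics of $\Sigma^{-1/2}Y$ is invariant under rotations. The constants of Proposition A.1 can therefore be chosen the same for all half-spaces, and $\zeta(W)h\le C_1\ell$ with $C_1$ independent of $\nu$. Choose $L$ as before. There are $m_0\ge2\beta$ and $\delta_0>0$ such that
$$L^\theta P_{m,Lm}W\le C_1\ell+\tfrac14W\qquad\text{if }m\ge m_0\text{ and }|\varepsilon|\sqrt m\le\delta_0.\tag{24}$$
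Otherwise the inequality would fail at points $y_m$, along a sequence with $m\to\infty$, $\varepsilon\sqrt m\to0$ and $b$ convergent. By (18), these points are bounded. Along a further subsequence, Proposition A.2 would then contradict $L^\theta P_{\log L}W\le C_1\ell+W/8$.

**Step 2: $\ell$ is almost an eigenfunction.** We claim that, for $m_0\le m\le n\le Lm$,
$$|(n/m)^\theta P_{m,n}\ell-\ell|\le C\big(m^{-1/4}+|\varepsilon|\sqrt m\big)W.\tag{25}$$
Start at time $m$ and level $j$ from $y/\sqrt m$. Let $\xi_i=\nu\cdot X_i$ for $i<T$, and $\xi_T=\nu\cdot X_{T-\frac12}$. Put
$$\Pi_i=\prod_{k=m+1}^i(1-\beta/k)^{-1}=(i/m)^\beta\big(1+O(1/m)\big).$$
By (H5-ii), on $\{T>i\}$, the conditional mean of $\Pi_{i+1}\xi_{i+1}-\Pi_i\xi_i$ is $O(|X_i|^2/m)$. Hence (6) gives
$$\mathbb E[\Pi_{n\wedge T}\,\xi_{n\wedge T}]=\nu\cdot y/\sqrt m+O(W(y)/m).$$

We now bound the contribution of $\{T\le n\}$. The translated ball has centre $(\rho-\varepsilon)\nu$ and radius $\rho$. Its points satisfy $\nu\cdot x\ge-\varepsilon$, and the points outside it satisfy $\nu\cdot x\le-\varepsilon+|x+\varepsilon\nu|^2/(2\rho)$. So
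$$|\xi_T|\le C\big(|\varepsilon|+|X_{T-\frac12}-X_{T-1}|+|X_{T-\frac12}|^2\big).$$
On $\{T\le n\}$, the middle term has expectation at most $C(\sum_{i\ge m}i^{-4})^{1/4}\le Cm^{-3/4}$. The last term has expectation at most $CW(y)/m$, by (8). Multiplying by $\sqrt m$ gives (25) with $\nu\cdot y$ in place of $\ell(y)$. At time $i$ and level $j$, these two functions differ by at most $|\varepsilon|\sqrt i$. This proves (25).

**Step 3: iteration.** By (21) and (25), for $m_0\le m\le n\le Lm$,
$$|\ell_n-\ell_m|\le C\big(m^{-1/4}+|\varepsilon|\sqrt m\big)w_m.\tag{26}$$
After increasing $m_0$, (21) and (24) also give $w_{Lm}\le C_1\ell_m+w_m/4$ when $|\varepsilon|\sqrt m\le\delta_0$. Under this condition, passing from $m$ to $Lm$ multiplies $\max(\ell_m,w_m/(2C_1))$ by at most $1+C(m^{-1/4}+|\varepsilon|\sqrt m)$. The product of these factors along $m_i=L^im_0$ is bounded, since both series involved are geometric.

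Every $n\le\varepsilon^{-2}$ is either bounded by a constant, or exceeds such an $m_i$ by a bounded factor. By (18) and (21), and then by summing (26),
$$w_n\le C\quad(n\le\varepsilon^{-2}),\qquad|\ell_n-\ell_m|\le C\big(m^{-1/4}+|\varepsilon|\sqrt n\big)\quad(m_0\le m\le n\le\varepsilon^{-2}).\tag{27}$$

**Step 4: proof of i and ii.** For $n\le\varepsilon^{-2}$, assertion i follows from (27) and Lemma 3.2-i. For $n>\varepsilon^{-2}$, put $m=\lfloor\varepsilon^{-2}\rfloor$. Apply (7) at time $m$ on $\{\sigma_m=j\}$ and at time $T_j$ on $\{m<T_j\le n\}$. Use Markov's inequality on $\{T_j>n\}$. This gives
$$\mathbb P^z(n<T<\infty)\le C(|\varepsilon|\sqrt n)^{-p}\big(m^{-\theta}w_m+\mathbb E^z[T_j^{p/2};T_j>m]\big)\le Cn^{-\theta}(|\varepsilon|\sqrt n)^{2\theta-p},$$
and i follows.

For $\varepsilon=0$, (27) shows that $\ell_n$ converges to a limit at most $C$. This limit is $H(b)$ by definition. Lemma 3.3 shows that $w_n/\ell_n$ is bounded for large $n$. By (26), $\ell_{Lm}/\ell_m=1+O(m^{-1/4})$, so the limit is positive.

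**Step 5: proof of iii and iv.** By (H5-iii), under $\mathbb P^b$, a.s. no point $X_{i+\frac12}$ falls on one of the spheres. For fixed $N$, the pair $(X_N,\sigma_N)$ is therefore a.s. continuous in $z$ at $b$. Hence $\mu^{z_n}_N(\ell)\to\mu^b_N(\ell)$.

Put $m=\lfloor\delta n\rfloor$, with $s^2\delta\le1$. Applying (27) between $N$ and $m$, and letting $N\to\infty$, we obtain
$$\mu^{z_n}_m(W)\le C,\qquad\limsup_n|\mu_m^{z_n}(\ell)-H(b)|\le C|s|\sqrt\delta.\tag{28}$$
If $|s|\le s_b=\min(1,H(b)/(2C))$, then (28) shows that some fixed ball has $\mu_m^{z_n}$-mass bounded away from $0$. By Proposition A.2, the probability that $T\le n$ is bounded below for large $n$, uniformly over starting points in this ball. This proves iii.

Let $\beta=1$ and $\delta<t_1$. We apply Proposition A.2 with $\xi=s\sqrt\delta\,\nu$. As a function of $t\ge\delta$, the process $\sqrt t\,\nu\cdot Y_{\log(t/\delta)}+st$ is a Brownian motion with variance $v$ and drift $s$. The limit of $T/n$ is its first zero. So the probability of $\{t_1n<T\le t_2n\}$, given $\sigma_m=j$ and $\Delta_m=y$, converges locally uniformly to
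$$\Psi_\delta(y)=\int_{t_1-\delta}^{t_2-\delta}\frac x{\sqrt{2\pi vt^3}}\,e^{-(x+st)^2/(2vt)}\,dt,\qquad x=(\sqrt\delta\,\nu\cdot y+s\delta)^+ .$$
By (28) and Lemma 3.2-i, the left side of (11) equals $\delta^{-1/2}\mu_m^{z_n}(\Psi_\delta)+o(1)$.

Let $J$ be the integral in (11). As $\delta\to0$, the function $\delta^{-1/2}\Psi_\delta$ converges locally uniformly to $J\ell$, and it is bounded by $C(1+|y|)$. Hence $\sup|\delta^{-1/2}\Psi_\delta-J\ell|/W\to0$. Letting $n\to\infty$ and then $\delta\to0$, we deduce (11) from (28). ∎

## 4 Conclusion

Random truncations leave the limit law of a stochastic algorithm unchanged, but they can change its mean square error. For steps $\gamma/n$, the effect is governed by the survival exponent of the limiting diffusion in a tangent cone. In the isotropic case, three thresholds appear. The central limit theorem holds for $\beta>1/2$. Its variance gives the Bayes risk for $\beta>1$, and gives the mean square error at every root for $\beta>3/2$. We have not treated slower steps, or noise with finitely many moments.

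## Appendix A. The killed Ornstein–Uhlenbeck process

We keep $\gamma=1$. Let $\Gamma\ne\mathbb R^d$ be a nonempty open convex cone, and put $P_tf(y)=\mathbb E_y[f(Y_t);\tau>t]$.

We first record a path property. When $Y_t$, or $e^{-t/2}Y_t$, reaches the boundary of an open convex set, its component normal to a supporting hyperplane has a nondegenerate Brownian part. It therefore crosses this hyperplane at once. The exit times of the set and of its closure thus agree a.s. They have no atom in $(0,\infty)$, because $Y_t$ has a density. In particular, $P_tf(y)$ is continuous in $(t,y)\in(0,\infty)\times\mathbb R^d$ when $f$ is continuous with polynomial growth.

**Proposition A.1.** *There are $\theta\in(0,\infty)$, a probability $\zeta$ on $\Gamma$ with moments of all orders, and a continuous function $h$, positive on $\Gamma$ and zero elsewhere, such that $P_th=e^{-\theta t}h$ and $h(y)\le C(1+|y|)^{\theta/q}$. If $pq>\theta$ and $W(y)=1+|y|^p$, there is $\kappa>0$ such that*
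$$|e^{\theta t}P_tf-\zeta(f)h|\le Ce^{-\kappa t}W\qquad\text{for all }|f|\le W\text{ and }t\ge0.\tag{29}$$
*If $\Gamma=\{\nu\cdot y>0\}$ and $Q\nu=q_\nu\nu$, then $\theta=q_\nu$ and $h$ is proportional to $(\nu\cdot y)^+$.*

*Proof.* We work in $L^2(\Gamma,\mathcal N(0,V))$. The kernel of $P_1$ is strictly positive, because $\Gamma$ is connected and the diffusion is nondegenerate. It is dominated by the density of the stationary pair $(Y_0,Y_1)$ with respect to the product of its marginals. That density is square integrable, since the pair is a nondegenerate Gaussian vector. So $P_1$ is compact.

We use Jentzsch's theorem (Schaefer (1974), Theorem V.6.6). For a compact integral operator on $L^2$ with a strictly positive kernel, the spectral radius is a positive, algebraically simple eigenvalue. The corresponding eigenfunctions of the operator and of its adjoint are positive. All other eigenvalues have smaller modulus.

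Call this eigenvalue $e^{-\theta}$. The eigenfunction of the adjoint defines the probability $\zeta$. We normalise the eigenfunction $h$ by $\zeta(h)=1$, and define it pointwise by $h=e^\theta P_1h$. Since $P_11<1$, we have $\theta>0$. As $P_t$ commutes with $P_1$, we get $P_th=e^{-\theta t}h$ and, for some $\kappa>0$,
$$\|e^{\theta t}P_tf-\zeta(f)h\|_2\le Ce^{-\kappa t}\|f\|_2 .$$
We decrease $\kappa$ so that $\theta+\kappa\le pq$.

Put $t_y=1+q^{-1}\log(1+|y|)$. Under $\mathbb P_y$, the Gaussian vector $Y_{t_y}$ has a mean of norm at most $1$, and a covariance between that of $Y_1$ and $V$. Its density with respect to $\mathcal N(0,V)$ is therefore bounded in $L^2$, uniformly in $y$. Thus $|P_{t_y}F(y)|\le C\|F\|_2$ for all $F$. This gives $h(y)\le Ce^{\theta t_y}$, which is the stated bound on $h$. For $t\ge t_y$, it also gives
$$|e^{\theta t}P_tf(y)-\zeta(f)h(y)|\le Ce^{\theta t_y}e^{-\kappa(t-t_y)}\le Ce^{-\kappa t}W(y).$$
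For $t<t_y$, we have $P_tW(y)\le C(1+e^{-pqt}|y|^p)\le Ce^{-pqt}W(y)$ and $h(y)\le Ce^{(\theta+\kappa)t_y-\kappa t}$. So (29) holds in this case too. The function $h$ is continuous, as the locally uniform limit of $e^{\theta t}P_t1$.

In the half-space case, $e^{q_\nu t}\,\nu\cdot Y_t$ is a martingale. Thus $\ell(y)=(\nu\cdot y)^+$ satisfies $P_t\ell=e^{-q_\nu t}\ell$, and we apply (29) to $\ell$. ∎

**Proposition A.2.** *Let $\tilde X$ follow* (1) *from time $m$, with $\sqrt m\tilde X_m\to y$ as $m\to\infty$, and put $\tilde\Delta_n=\sqrt n\tilde X_n$. Then $(\tilde\Delta_{\lfloor me^t\rfloor})_{t\ge0}$ converges in law, locally uniformly, to $Y$ started from $y$.*

*Let $\xi\in\mathbb R^d$, and let $K^{(m)}$ be closed sets. Suppose that every compact subset of $\Gamma-\xi$ eventually lies in $\sqrt mK^{(m)}$, and that every compact set disjoint from $\bar\Gamma-\xi$ is eventually disjoint from $\sqrt mK^{(m)}$. If $T$ is the exit time of $\tilde X$ from $K^{(m)}$, then $\log(T/m)$ converges in law in $[0,\infty]$, jointly with the path, to*
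$$\inf\{t\ge0:\ e^{-t/2}Y_t\notin\Gamma-\xi\}.$$

The condition on the sets holds with $\xi=0$ for a fixed convex body whose tangent cone at $0$ is $\Gamma$. It also holds for the balls $K_j-b_m-\varepsilon_m\nu(b_m)$ when $b_m\to b$ and $\varepsilon_m\sqrt m\to s$. In that case $\Gamma=\{\nu(b)\cdot y>0\}$ and $\xi=s\nu(b)$.

*Proof.* Given $\tilde\Delta_n=y$, the next increment is
$$D=\big(\sqrt{1+1/n}-1\big)y-\frac{U(y/\sqrt n,Z)}{\sqrt{n+1}}.$$
Locally uniformly in $y$, we have $n\,\mathbb ED\to-Qy$, $n\,\mathbb E[DD']\to\Sigma$ and $n\,\mathbb E|D|^3\to0$. The time step is $\log(1+1/n)\sim1/n$, and the martingale problem for (3) is well posed. The first assertion follows from the diffusion approximation theorem (Ethier and Kurtz (1986), Theorem 7.4.1).

By Skorokhod's representation, we may assume that $\sqrt m\tilde X_{\lfloor me^t\rfloor}\to e^{-t/2}Y_t$ locally uniformly, a.s. On any compact time interval preceding its exit time, the limit path stays in a compact subset of $\Gamma-\xi$. It leaves $\bar\Gamma-\xi$ immediately after this time. Hence the exit times converge. ∎
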